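# The Cost of a Uniform Bound in Function-on-Function Regression Through Separable Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsing, Huang and Morimoto proved that least squares over shallow separable neural operators consistently estimates an $\alpha$-Hölder regression operator when the Gaussian predictor has a $\beta$-Hölder canonical metric. Their networks must satisfy a fixed uniform bound, which the true operator also satisfies. We show that this bound determines the exponent of the convergence rate. On polynomially fine grids, with ReLU, logistic or tanh activation and at most $n$ neurons, the best attainable worst-case risk of their estimator is $(\log n)^{-2\alpha\beta+o(1)}$. This is not the minimax rate: raising the bound to $n$ lowers the risk to at most $(\log n)^{-\alpha(2\beta+1)+o(1)}$. For a family of predictors that includes the Brownian bridge, observed on grids containing dyadic points, we find the whole trade-off. A bound $\exp\{(\log n)^\theta\}$, $0<\theta\le1$, gives exactly the exponent $2\alpha(\beta+\theta)$. The lower bound holds for one fixed operator, every continuous activation and unrestricted weights.

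**Keywords:** function-on-function regression, separable neural operators, sieve estimation, lower bounds, ridge functions

## 1. Introduction

Nonparametric regression on a functional predictor typically converges at a power of $\log n$; see Mas (2012) and Meister (2016). For Lipschitz operators between Hilbert spaces, the power has been studied by Adcock et al. (2024, 2025), and it was determined for Gaussian inputs with algebraically decaying spectrum by Liu (2026). These works concern the best possible procedure. They do not say which power a given neural-network estimator attains.

In this paper, we consider the model
$$Y(t)=G_0(X)(t)+\varepsilon(t),\qquad t\in[0,1],$$
where $X$ is a Gaussian process and $G_0$ is Hölder continuous in the supremum norm. Hsing, Huang and Morimoto (2026), henceforth HHM, estimated $G_0$ by least squares over shallow separable neural operators (SNOs), an architecture that goes back to Chen and Chen (1995). They proved consistency and left the rate open.

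The HHM sieve contains only networks that are bounded by $Bu^\nu$ on the whole ball $\{\|x\|_{\sup}\le u\}$. The restriction is natural, since $G_0$ obeys it too, and HHM observe in their Remark 4(b) that the particular bound does not matter for their proof. A deep ReLU network can enforce such a bound by truncating its output. A shallow network has to enforce it through cancellation among its neurons, even at inputs that the predictor almost never visits.

We determine the cost of this cancellation. For the Brownian bridge and Lipschitz operators, under the sampling and activation conditions of Section 3, the best worst-case risk of the HHM estimator is $(\log n)^{-1+o(1)}$. With the bound replaced by $n$, it is $(\log n)^{-3+o(1)}$, and intermediate bounds produce every exponent in between. Imposing a correct bound on the estimator therefore makes its rate strictly worse. We are not aware of an earlier rate for this estimator, or of an earlier result in which the size of the uniform bound sets the exponent.

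Section 2 defines the class covered by the lower bound and discusses related work. Section 3 states the assumptions and results. The proofs are in the Supplement, whose labels carry the prefix S.

## 2. Uniformly Bounded Shallow Operators

The lower bound uses only two features of the sieve.

**Definition 2.1 (Bounded shallow operator).** The class $\mathcal S(W,M)$ consists of the measurable maps $(x,t)\mapsto G(x)(t)$ with the following property. For each $t\in[0,1]$, there are continuous functions $\varphi_i:\mathbb R\to\mathbb R$ and linear functionals $\ell_i$ on $C[0,1]$ such that
$$G(x)(t)=\sum_{i=1}^W\varphi_i(\ell_i(x))\quad\text{and}\quad |G(x)(t)|\le M\qquad\text{whenever }\|x\|_{\sup}\le1 .$$

The summands are called ridge functions. They may depend on $t$, so the definition allows any basis network, any sensor locations and any linear encoding of the input, such as spline coefficients. No restriction is placed on the weights.

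Exponential lower bounds on the size of neural operators were proved by Lanthaler and Stuart (2026) for uniform approximation. In finite dimensions, mean-square lower bounds for one hidden layer were given by Eldan and Shamir (2016) and Safran et al. (2024), among others. The preprint arXiv:2612.41251 handles arbitrary ridge functions on a cube through a matrix-rank test, and our Lemma S.4 is a Fourier version of that principle. These mean-square bounds apply whether or not the network is bounded. We need targets that are much harder for bounded networks than for unbounded ones.

Our construction adapts the recursion of Bun and Thaler (2017), in which a string is read as a list of items thrown into bins. Their lower bounds concern pointwise approximation by polynomials. We record the parity of each bin count, which allows us to control mean-square error, to track the uniform bound, and to keep the target stable under small perturbations of all its inputs. We pass from matrix rank to polynomial degree by inner-product block composition, as in Shi and Zhu (2009).

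## 3. Theoretical Results

Write $\|x\|_{\sup,S}=\sup_{s\in S}|x(s)|$ and $\|G\|_{u,\infty}=\sup_{\|x\|_{\sup}\le u}\|G(x)\|_{\sup}$. For large $z$, let
$$\omega(z):=\exp\{3(\log\log z)^2\}=z^{o(1)} .$$
The truncation level $u\ge1$ is fixed.

### 3.1 Model assumptions and sampling design

For iid pairs $(X_i,Y_i)$, $i\le n$, we observe $X_i$ on a grid $S_n$ of $J_n$ points, together with $Y_{i,\ell}=Y_i(t_\ell)+e_{i,\ell}$ for $\ell\le L$. Let $\rho_n$ and $\gamma_n$ be the largest gaps of the input and output grids, including the gaps at $0$ and $1$.

Fix $\alpha,\beta\in(0,1]$, $\lambda,\nu,\sigma_0>0$ and $C_0\ge1$. The following are the model conditions of HHM, with the constants made explicit. We denote by $\mathcal P$ the set of models that satisfy them.

**Assumption 3.1.**

(i) $X$ is a centred continuous Gaussian process with $\mathbb EX(s)^2\le\lambda^2$ and $\mathbb E\{X(s)-X(s')\}^2\le\lambda^2|s-s'|^{2\beta}$.

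(ii) $G_0:C[0,1]\to C[0,1]$ satisfies $G_0(0)=0$. For $v\ge1$ and $\|x\|_{\sup},\|x'\|_{\sup}\le v$,
$$\|G_0(x)\|_{\sup}\le C_0v^\nu,\qquad \|G_0(x)-G_0(x')\|_{\sup}\le C_0v^\nu\|x-x'\|_{\sup}^\alpha .$$
Each $G_0(x)$ is absolutely continuous, and $\mathbb E\|G_0(X)'\|_\infty^2\le C_0^2$.

(iii) The errors $\varepsilon_i$ and $e_{i,\ell}$ are centred Gaussian, independent of each other and of the predictors, and $\operatorname{Var}\{\varepsilon_i(t_\ell)+e_{i,\ell}\}\le\sigma_0^2$.

The lower bound is proved for the following predictors. Let $\Lambda_{ji}$ be the hat function of height one on $[i2^{-j},(i+1)2^{-j}]$, and let the $g_{ji}$ be iid $N(0,1)$. For $\tau>0$, put
$$X_\beta:=\sum_{j\ge0}\tau_j\sum_{i=0}^{2^j-1}g_{ji}\Lambda_{ji},\qquad
\tau_j:=\begin{cases}\tau2^{-j\beta},&\beta<1,\\ \tau2^{-j}/(j+1),&\beta=1.\end{cases}$$

**Remark 1.** The series converges uniformly almost surely. For $\beta=\tau=1/2$ it is the Lévy–Ciesielski expansion of the Brownian bridge. Since
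$$\mathbb E\{X_\beta(s)-X_\beta(s')\}^2\le2\sum_j\tau_j^2\min(1,4^{j+1}|s-s'|^2)\le C_\beta\tau^2|s-s'|^{2\beta},$$
Assumption 3.1(i) holds when $\tau/\lambda$ is small enough.

The next assumption is needed only for the upper bounds.

**Assumption 3.2.** For some $c_0>0$ and all large $n$, we have $\rho_n,\gamma_n\le n^{-c_0}$ and $\log J_n\le\sqrt n$.

### 3.2 Neural-network assumptions

For a continuous activation $\sigma$, let $\mathcal G_{n,u}(M)$ be the class of operators
$$G(x)(t)=\mathbf 1(\|x\|_{\sup,S_n}\le u)\sum_{k=1}^{p_n}\sum_{i=1}^{q_n}c_i^k\,\sigma\Big(\sum_{s\in S_n}\xi^k_{is}x(s)+\theta_i^k\Big)\sigma(w_kt+\zeta_k)$$
such that all parameters lie in $[-b_n,b_n]$, each neuron has at most $r_n$ nonzero input weights, and $\|G\|_{u,\infty}\le M$. HHM take $M=Bu^\nu$ for a constant $B\ge C_0$. Their growth conditions imply $p_nq_n\le n$ for large $n$, in which case
$$\mathcal G_{n,u}(M)\subset\mathcal S(n,M).\tag{1}$$

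A single tuning suffices for all our upper bounds.

**Assumption 3.3.** The activation is ReLU, logistic or tanh,
$$p_n=q_n=r_n=b_n=A_n:=\lceil n^{1/\log\log n}\rceil,$$
and the uniform bound satisfies $C_0u^\nu\le M_n\le n$.

Under Assumption 3.2, these sequences meet the growth conditions in Assumption 3.4 of HHM.

### 3.3 Main results

Let $\|f\|_L^2=\sum_\ell \mathrm w_\ell f(t_\ell)^2$, where $\mathrm w_\ell$ is the length of the set of points in $[0,1]$ nearest to $t_\ell$. The estimator $\widehat G_n$ minimizes
$$\sum_{i=1}^n\mathbf 1(\|X_i\|_{\sup,S_n}\le u)\sum_{\ell}\mathrm w_\ell\{Y_{i,\ell}-G(X_i)(t_\ell)\}^2$$
over $\mathcal G_{n,u}(M_n)$. As in HHM, its target is $G_{0,n,u}(x)=\mathbf 1(\|x\|_{\sup,S_n}\le u)G_0(x)$. Its predictive risk at an independent copy $X$ is
$$\mathcal R_n:=\mathbb E\|\widehat G_n(X)-G_{0,n,u}(X)\|_{\mathbb L^2}^2 .$$

Our main result is the following lower bound.

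**Theorem 3.1.** *Let $X=X_\beta$. There are an operator $G_0$ satisfying Assumption 3.1(ii) and constants $C,W_0$, depending only on $\alpha,\beta,\tau$, such that for all $W\ge W_0$, $1\le M\le W$ and $G\in\mathcal S(W,M)$,*
$$\mathbb E\Big[\mathbf 1(\|X\|_{\sup}\le1)\,\|G(X)-G_0(X)\|^2_{\mathbb L^2}\Big]\ge\omega(\log W)^{-C}\,(\log W)^{-2\alpha\beta}\,\{\log(eM)\}^{-2\alpha}.$$

Both exponents are attained.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, the following hold for all large $n$.*

(i) *Uniformly over $\mathcal P$,*
$$\mathcal R_n\le C(\log\log n)^{12}(\log n)^{-2\alpha\beta}\{\log(eM_n)\}^{-\alpha}.$$

(ii) *Suppose that $S_n$ contains every point $i2^{-j}\in(0,1)$ with $2^j\le2(\log n)^{4/\beta}$. Then, uniformly over the models in $\mathcal P$ with a given predictor $X=X_\beta$,*
$$\mathcal R_n\le C(\log\log n)^{12}(\log n)^{-2\alpha\beta}\{\log(eM_n)\}^{-2\alpha}.$$

**Corollary 3.3.** *Let Assumption 3.2 hold, and let $\sigma$ be ReLU, logistic or tanh. Take infima over all $p_n,q_n,r_n,b_n$ with $p_nq_n\le n$.*

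(a) *With the HHM bound $M_n=Bu^\nu$,*
$$\inf\sup_{\mathcal P}\mathcal R_n=(\log n)^{-2\alpha\beta+o(1)}.$$

(b) *With $M_n=n$, the same quantity is at most $(\log n)^{-\alpha(2\beta+1)+o(1)}$. Hence no such tuning of the HHM estimator is minimax rate optimal over $\mathcal P$.*

(c) *In the setting of Theorem 3.2(ii), let $C_0u^\nu\le M_n\le n$ and $\log(eM_n)=(\log n)^{\theta+o(1)}$ with $0\le\theta\le1$. Then*
$$\inf\sup_{\mathcal P:\,X=X_\beta}\mathcal R_n=(\log n)^{-2\alpha(\beta+\theta)+o(1)}.$$

**Remark 2.**

(a) Theorem 3.1 concerns every member of the sieve. It therefore applies to any fitting method, to noiseless data and to any grids. It also covers a truncation level $u_n$ that grows like a power of $\log n$, for which the lower bound with $M=Bu_n^\nu$ remains $(\log n)^{-2\alpha\beta-o(1)}$.

(b) For the Brownian bridge and $\alpha=1$, the exponents in Corollary 3.3(c) run from $1$ to $3$. For the same spectrum and scalar maps that are Lipschitz in the Hilbert norm, Liu (2026) obtains the squared-error minimax exponents $1$ with deterministic inputs and $3$ with iid inputs. In this sense, a fixed bound cancels the advantage of random sampling.

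(c) We do not determine the $o(1)$ terms. For general predictors and growing $M_n$, we also leave open the correct power of $\log M_n$ between $\alpha$ and $2\alpha$. The lower bound does not cover deep coefficient networks or networks whose output is truncated.

# Supplementary Material

Constants $C$ may change from line to line. In the upper bounds they depend only on $u$, $\sigma$, $\tau$ and the constants in Assumptions 3.1 and 3.2.

## S.1 Proofs of Theorems 3.1 and 3.2

The theorems follow from three propositions, which are proved in Sections S.3–S.5 using the lemmas of Section S.2. The first gives a function with a small Lipschitz constant that bounded ridge sums of nearly exponential width cannot approximate.

**Proposition S.1.** *Let $N$ exceed an absolute constant, let $g\sim N(0,I_N)$, and put $Q_N=[-\log N,\log N]^N$. For each integer $1\le d\le N/\omega(N)$, there is a function $H:\mathbb R^N\to[-1,1]$, with Lipschitz constant at most $d\,\omega(N)$ for $\|\cdot\|_\infty$, such that*
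$$\mathbb E\big[\{f(g)-H(g)\}^2\mid g\in Q_N\big]\ge\tfrac12$$
*whenever $f$ is a sum of at most $\exp\{N/\omega(N)\}$ continuous ridge functions and $|f|\le N^d$ on $Q_N$.*

For the upper bounds, set $M_0=C_0u^\nu$ and $k=\lfloor\log n/(\log\log n)^3\rfloor$. Let $N$ be the power of two in $[k^{4/\beta},2k^{4/\beta})$, and put
$$d=\min\Big\{k,\Big\lfloor\frac{\log(M_n/M_0)}{\log(2N+1)}\Big\rfloor\Big\}.\tag{S.1}$$
Write $\mathcal E(G)=\sup_t\mathbb E\{G(X)(t)-G_{0,n,u}(X)(t)\}^2$.

**Proposition S.2.** *Under Assumptions 3.1–3.3, for large $n$ there is $G^*\in\mathcal G_{n,u}(M_n)$ with*
$$\mathcal E(G^*)\le C\{k^{-\beta}(d+1)^{-\kappa}\}^{2\alpha}.$$
*Here $\kappa=1/2$ in general, and $\kappa=1$ in the setting of Theorem 3.2(ii).*

**Proposition S.3.** *Under Assumptions 3.1–3.3, there is $c>0$ such that $\mathcal R_n\le C\mathcal E(G)+n^{-c}$ for all large $n$ and all $G\in\mathcal G_{n,u}(M_n)$.*

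*Proof of Theorem 3.1.* Define
$$g_{ji}(x)=\tau_j^{-1}\Big[x\big((i+\tfrac12)2^{-j}\big)-\tfrac12x(i2^{-j})-\tfrac12x\big((i+1)2^{-j}\big)\Big].$$
These functionals recover the coefficients of $X_\beta$ and have norm $2/\tau_j$. Let $N_j=\lfloor2^j/j\rfloor$. Fix $j_0\ge3$ so large that, for all $j\ge j_0$, $\tau_j\le1$ and Proposition S.1 applies to $N_j$.

At each level $j\ge j_0$, choose disjoint blocks $g^{jl}(x)\in\mathbb R^{N_j}$ of coefficients, for $0\le l<j$. Whenever $2^l\le N_j/\omega(N_j)$, let $H_{jl}$ be the function of Proposition S.1 with $N=N_j$ and $d=2^l$. Summing over these pairs, put
$$G_0(x)(t)=\sum_{j,l}c_{jl}\big\{H_{jl}(g^{jl}(x))-H_{jl}(0)\big\},\qquad c_{jl}=j^{-3}\Big\{\frac{\tau_j}{2^l\omega(N_j)}\Big\}^\alpha .$$
Each summand is bounded by $2j^{-3}$. Since $\min(2,z)\le2(z/2)^\alpha$, it also has $\alpha$-Hölder constant at most $2j^{-3}$. Now $2\sum_{j\ge3}j^{-2}<1$ and $G_0(x)$ is constant in $t$, so Assumption 3.1(ii) holds.

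Let $w=\log W$ be large, and let $j\ge j_0$ be the least index with $N_j/\omega(N_j)\ge16w$. Minimality gives first $2^j\le w^2$ and then $2^j\le w\,\omega(w)^C$. Let $d=2^l$ be the least power of two that is at least $4+\log M$. Then $d\le8\log(eM)\le16w$, so the pair $(j,l)$ occurs in the sum. For large $w$,
$$c_{jl}\ge N_j^{-3},\qquad c_{jl}^2\ge\omega(w)^{-C}w^{-2\alpha\beta}\{\log(eM)\}^{-2\alpha}.\tag{S.2}$$

Write $g=g^{jl}(X)$, and let $X'$ be $X$ with the terms of this block removed. Then $X'$ is independent of $g$, and
$$\mathbb P(\|X'\|_{\sup}\le\tfrac12)\ge p_0:=\mathbb P\Big(\sum_{j'}\tau_{j'}\max_i|g_{j'i}|\le\tfrac12\Big).$$
We have $p_0>0$, because the series converges almost surely and its terms are independent, each with $0$ in its support. If $\|X'\|_{\sup}\le1/2$ and $g\in Q_{N_j}$, then $\|X\|_{\sup}\le1/2+\tau_j\log N_j\le1$ for large $w$.

Fix such an $X'$, and fix $t$. As a function of $g$, we have $G_0(X)(t)=c_{jl}H_{jl}(g)+a$ for a constant $a$ with $|a|\le2$. On $Q_{N_j}$, the function $f(g)=\{G(X)(t)-a\}/c_{jl}$ is a sum of $W$ ridge functions, and
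$$|f|\le3MN_j^3\le N_j^d .$$
Apply Proposition S.1, use $\mathbb P(g\in Q_{N_j})\ge1/2$, and integrate over $X'$ and $t$. The expectation in the theorem is at least $p_0c_{jl}^2/4$, and (S.2) completes the proof. ∎

*Proof of Theorem 3.2.* Since $\log N\le C\log\log n$ and $M_n\le n$, (S.1) gives $d+1\ge c\log(eM_n)/(\log\log n)^3$ for some $c>0$. Substitute this and the value of $k$ into Propositions S.2 and S.3. ∎

*Proof of Corollary 3.3.* The upper bounds are Theorem 3.2. For the lower bounds, note that $G_{0,n,u}=G_0$ on the unit ball, and apply (1) and Theorem 3.1 with $W=n$, conditionally on the training sample. In part (a), choose $\tau$ as in Remark 1. ∎

## S.2 Auxiliary lemmas

**Lemma S.4 (Fourier rank of a ridge function).** *Let $f(y,z)=\varphi(\langle v,y\rangle+\langle v',z\rangle)$ on a cube in $\mathbb R^a\times\mathbb R^a$, with $\varphi$ continuous. The matrix of Fourier coefficients $\widehat f(k,l)$, $k,l\in\{-D,\dots,D\}^a$, has rank at most $2aD+1$.*

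*Proof.* We may take the cube to be $[-\frac12,\frac12]^{2a}$. Let $\mu_k$ be the image of the complex measure $e^{-2\pi i\langle k,y\rangle}dy$ under $y\mapsto\langle v,y\rangle$. Row $k$ of the matrix is a fixed linear function of $\mu_k$.

Consider the entire function $E(\zeta)=\sin(\pi\zeta)/\{\pi\prod_{|r|\le D}(\zeta-r)\}$. Direct integration gives
$$\int e^{2\pi i\xi\eta}\,d\mu_k(\eta)=\prod_{j=1}^aE(v_j\xi)\cdot\prod_{j=1}^a(-1)^{k_j}\prod_{|r|\le D,\ r\ne k_j}(v_j\xi-r).$$
The first product does not depend on $k$, and the second is a polynomial in $\xi$ of degree at most $2aD$. Hence the $\mu_k$ span a space of dimension at most $2aD+1$. ∎

The next lemma combines the classical tools of symmetrization and Chebyshev's growth inequality.

**Lemma S.5 (Parity of a count).** *Let $z_1,\dots,z_L$ be iid uniform on a finite set, and let $A$ be a subset of probability $p\in(0,1/4]$. If $P$ is a sum of functions that each depend on at most $k$ of the $z_i$, then*
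$$\big|\mathbb E\big[P\,(-1)^{\#\{i:\,z_i\in A\}}\big]\big|\le\|P\|_\infty\exp(-2pL+3k\sqrt p).$$

*Proof.* Let $\mu_\theta=\theta\,\mathrm{Unif}(A)+(1-\theta)\,\mathrm{Unif}(A^c)$, which has total mass one for every real $\theta$. Then $\Phi(\theta)=\int P\,d\mu_\theta^{\otimes L}$ is a polynomial of degree at most $k$, bounded by $\|P\|_\infty$ on $[0,1]$.

Changing the sign of the uniform measure on $A$ produces $(1-2p)\mu_{-y}$, where $y=p/(1-2p)\le2p$. The expectation therefore equals $(1-2p)^L\Phi(-y)$. By the extremal property of Chebyshev polynomials,
$$|\Phi(-y)|\le\|P\|_\infty e^{k\operatorname{arccosh}(1+2y)}\le\|P\|_\infty e^{2k\sqrt y}.\qquad∎$$

For a square-integrable function $F$ of a standard Gaussian vector $g$, let $F=\sum_SF_S$ be its orthogonal decomposition (Efron and Stein, 1981), where
$$F_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\mathbb E(F\mid g_{S'}).\tag{S.3}$$

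**Lemma S.6 (Tails of the decomposition).** *Put $V(y)=\sum_{|S|\ge y}\mathbb EF_S^2$ for $y>0$.*

(i) *If $F$ is $1$-Lipschitz for $\|\cdot\|_2$, then $V(y)\le1/y$.*

(ii) *If $F$ is $1$-Lipschitz for $\|\cdot\|_\infty$, then $V(y)\le C/y^2$ for an absolute constant $C$.*

*Proof.* The one-dimensional Gaussian Poincaré inequality gives $\sum_S|S|\,\mathbb EF_S^2\le\mathbb E\|\nabla F\|_2^2\le1$, which proves (i).

For (ii), obtain $g^\theta$ by resampling each coordinate of $g$ independently with probability $\theta\in(0,1]$. Let $U_\theta F(g)=\mathbb E\{F(g^\theta)\mid g\}$. This operator does not increase Lipschitz constants, and $I-U_\theta$ multiplies $F_S$ by $x_S=1-(1-\theta)^{|S|}$. Thus $f=(I-U_\theta)^2F$ satisfies $\sum_i|\partial_if|\le4$ almost everywhere.

For independent standard normals $Z,Z'$ with distribution function $\Phi$,
$$\mathbb E|\psi(Z)-\psi(Z')|\le2\int|\psi'|\,\Phi(1-\Phi)\le C\,\mathbb E|\psi'(Z)| .$$
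Apply this to $\Psi=f|f|$, changing one coordinate at a time, and use $(a-b)^2\le2\big|a|a|-b|b|\big|$. We obtain
$$2\sum_Sx_S^5\,\mathbb EF_S^2=\mathbb E\{f(g)-f(g^\theta)\}^2\le C\theta\sum_i\mathbb E|\partial_i\Psi|\le C\theta(\mathbb Ef^2)^{1/2}.$$
Let $K=\sup_{y>0}y^2V(y)=\sup_{y\ge1}y^2V(y)$, which is finite. Since $x_S\le\min(1,\theta|S|)$,
$$\mathbb Ef^2=\sum_Sx_S^4\,\mathbb EF_S^2\le\int_0^14v^3V(v/\theta)\,dv\le2K\theta^2 .$$
Also $x_S\ge1-e^{-1}$ when $|S|\ge1/\theta$. Hence $\theta^{-2}V(1/\theta)\le C\sqrt K$ for all $\theta\in(0,1]$, and so $K\le C^2$. ∎

Let $\varpi$ be the modulus of continuity of $X$. By Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007), every moment of $\|X\|_{\sup}$ is bounded uniformly over $\mathcal P$, and
$$\mathbb E\,\varpi(\delta)^4\le C\delta^{2\beta}.\tag{S.4}$$

**Lemma S.7 (Gaussian coordinates).** *Let $2\le k\le N$ and $\rho_n\le1/N$. There are at most $N$ linear functionals $g_i(x)$ of the values of $x$ at a common set of at most $N$ points of $S_n$, with coefficients bounded by $CN^2$, and functions $\psi_i\in C[0,1]$ with $\|\psi_i\|_{\sup}\le C$, such that $g(X)$ is standard Gaussian and*
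$$\mathbb E\Big\|X-\sum_ig_i(X)\psi_i\Big\|_{\sup}^4\le CN^{-2\beta},\qquad \sup_s\sum_{i>k}\psi_i(s)^2\le Ck^{-2\beta}.$$
*If $X=X_\beta$, $N$ is a power of two, and $i/N\in S_n$ for $0<i<N$, one can also arrange that $\sup_s\sum_{i>k}|\psi_i(s)|\le Ck^{-\beta}$.*

*Proof.* Choose $S''\subset S'\subset S_n$ with $|S''|\le k$ and $|S'|\le N$, whose covering radii in $[0,1]$ are at most $3/k$ and $2/N$. Let $\mathcal U$ be the span of the principal components of $(X(s))_{s\in S'}$ that have variance at least $N^{-4}$. Every element of $\mathcal U$ with unit variance has coefficients bounded by $N^2$. For $s\in S'$, the projection $\bar X(s)$ of $X(s)$ on $\mathcal U$ satisfies $\operatorname{Var}\{X(s)-\bar X(s)\}\le N^{-4}$.

Take an orthonormal basis $(g_i)$ of $\mathcal U$ such that each $\bar X(s'')$, $s''\in S''$, lies in the span of the $g_i$ with $i\le k$. Let $\psi_i$ interpolate $s\mapsto\mathbb E\{X(s)g_i\}$ linearly on $S'$, and be constant beyond its extreme points. The first bound follows from (S.4). For $s\in S'$ and the nearest $s''\in S''$, Bessel's inequality gives
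$$\sum_{i>k}\psi_i(s)^2\le\mathbb E\{X(s)-X(s'')\}^2\le Ck^{-2\beta}.$$
Convexity extends this to all $s$.

For $X_\beta$, use instead the functionals $g_{ji}$ and the functions $\tau_j\Lambda_{ji}$ with $2^{j+1}\le N$, ordered by level, and read $x(0)$ and $x(1)$ as zero. The partial sum is the linear interpolant of $X$ at the points $i/N$, and the last sum in the lemma is at most $\sum_{2^{j+1}>k}\tau_j\le Ck^{-\beta}$. ∎

## S.3 Proof of Proposition S.1

**Construction.** Let $m$ be the power of two in $[4\log N,8\log N)$, and let $I=\lceil\log_2\log_2N\rceil$. Since $2/\log2<3$, for any fixed $C$ and all large $N$,
$$Cm^C(16m^2)^I\le\omega(N).\tag{S.5}$$
Let $a_I$ be the largest power of two with $12m(4m^2)^Ia_I\le N$, and put $a_i=(4m^2)^{I-i}a_I$. By (S.5),
$$a_0\ge a_I\ge1000\,m^2N/\omega(N).\tag{S.6}$$
Only the first $12ma_0\le N$ coordinates of $g$ will be used, and we condition on the others. Throughout this section, $g$ is also conditioned to lie in the cube. Its coordinates are then iid with a symmetric unimodal density bounded by $1/2$.

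Define maps between binary strings as follows.

- The map $\Gamma_0$ takes two strings of length $6ma_0$ and cuts each into $a_0$ blocks of length $6m$. It returns the $a_0$ inner products, modulo two, of corresponding blocks.
- For $1\le i\le I$, the map $\Gamma_i:\{0,1\}^{a_{i-1}}\to\{0,1\}^{a_i}$ permutes its input and cuts it into $L_i=4ma_i$ *items* of $m$ bits. The first $\log_2(4a_i)\le m$ bits of an item assign it to one of $4a_i$ bins. For $j\le a_i$, output bit $j$ is the parity of the number of items in bin $j$.

Write $\chi_S(z)=(-1)^{\sum_{j\in S}z_j}$. For a set $S_*$ of $d+1$ outputs of $\Gamma_I$, let
$$h=\chi_{S_*}\circ\Gamma_I\circ\dots\circ\Gamma_0 .$$
We also write $h(g)$ for the value of $h$ at the bits $\mathbf 1(g_j>0)$. The permutations and $S_*$ are chosen in Step 1. Steps 2 and 3 hold for every choice.

**Step 1: stability.** Put $\delta=2/\{d\,\omega(N)\}$, and mark bits by the following rules.

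- Input bit $j$ is marked if $|g_j|\le\delta$.
- An output of $\Gamma_0$ is marked if one of its $12m$ inputs is marked.
- For $i\ge1$, output $j$ of $\Gamma_i$ is marked if some item that contains a marked bit is assigned to bin $j$ for some values of its marked bits.

By induction, no unmarked bit changes when $g$ is moved by at most $\delta$ in $\|\cdot\|_\infty$.

Choose the permutations and $S_*$ independently and uniformly at random. Let $\phi_i$ be the fraction of marked outputs of $\Gamma_i$, so that $\mathbb E\phi_0\le12m\delta$. Given $\phi_{i-1}=\phi$, any $r$ specified positions after the next permutation are all marked with probability at most $\phi^r$. The number $U$ of marked bits in an item therefore satisfies $\mathbb E2^U\le(1+\phi)^m$.

The item marks at most $2^U\mathbf 1(U\ge1)\le2(2^U-1)$ bins. If $m\phi\le1$, it follows that
$$\mathbb E(\phi_i\mid\phi_{i-1}=\phi)\le\frac{L_i}{a_i}\cdot2\{(1+\phi)^m-1\}\le16m^2\phi .$$
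The final bound is trivial if $m\phi>1$. By (S.5), the probability that $S_*$ contains a marked bit is at most $12m\delta(d+1)(16m^2)^I\le1/8$.

Fix permutations and a set $S_*$ for which this probability, now over $g$ alone, is at most $1/8$. Define
$$H(g)=h(g)\min\big\{1,\ \delta^{-1}\operatorname{dist}_\infty\big(g,\{g':h(g')\ne h(g)\}\big)\big\}.$$
Considering the cases $h(g)=h(g')$ and $h(g)\ne h(g')$ shows that $H$ has Lipschitz constant at most $2/\delta=d\,\omega(N)$. Moreover, $Hh\ge0$ everywhere, and $Hh=1$ when $S_*$ has no marked bit. Hence
$$\mathbb E(Hh)\ge7/8.\tag{S.7}$$

**Step 2: bounded matrices of low rank.** Regard a function $P_{-1}$ on the domain of $\Gamma_0$ as a matrix indexed by the two strings. We show that, under the uniform measure,
$$|\mathbb E(P_{-1}h)|\le2^{I+1}N^{-3d}\|P_{-1}\|_\infty\quad\text{if }\operatorname{rank}P_{-1}\le R:=e^{a_0/(36m)}.\tag{S.8}$$

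For a function $P$ on the domain of $\Gamma_i$, define
$$\Gamma_{i*}P(z)=2^{a_i}\,\mathbb E\{P\,\mathbf 1(\Gamma_i=z)\}=\sum_S\mathbb E\{P\cdot(\chi_S\circ\Gamma_i)\}\,\chi_S(z).$$
Then $\mathbb E\{P\cdot(\psi\circ\Gamma_i)\}=\mathbb E\{(\Gamma_{i*}P)\psi\}$ for every $\psi$. The mean of $\chi_S\circ\Gamma_i$ is $2^{-6m|S|}$ for $i=0$, and $\{1-|S|/(2a_i)\}^{L_i}$ for $i\ge1$. Both values lie in $[0,e^{-2m|S|}]$. Since $\Gamma_{i*}$ is a positive operator,
$$\|\Gamma_{i*}P\|_\infty\le\|\Gamma_{i*}1\|_\infty\|P\|_\infty\le(1+e^{-2m})^N\|P\|_\infty\le\tfrac32\|P\|_\infty.\tag{S.9}$$

Put $k_i=\max\{d,\ 2^{-2^i}a_i/(36m^2)\}$. Using $a_{i-1}=4m^2a_i$, $9d\le a_I$ and $2^{2^I}\ge N$, we have
$$k_0\ge\frac{a_0}{72m^2},\qquad k_i\ge\frac{9k_{i-1}^2}{a_{i-1}},\qquad k_I=d .$$
Suppose that either $i=0$ and $\operatorname{rank}P\le R$, or $i\ge1$ and $P$ is a polynomial of degree at most $k_{i-1}$. We claim that
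$$|\mathbb E\{P\cdot(\chi_S\circ\Gamma_i)\}|\le e^{-m|S|}\|P\|_\infty\qquad\text{for }|S|>k_i.\tag{S.10}$$

For $i=0$, view matrices as integral operators for the uniform probability measure. Then $P$ has nuclear norm at most $\sqrt R\|P\|_\infty$. The matrix $\chi_S\circ\Gamma_0$ is a tensor product of $|S|$ Hadamard matrices and of matrices of ones, so its operator norm is $2^{-3m|S|}\le e^{-2m|S|}$. Since $\sqrt R\le e^{mk_0}$, the claim follows.

For $i\ge1$, each monomial of $P$ involves at most $k_{i-1}$ items. Apply Lemma S.5 to the union of the bins in $S$, with $p=|S|/(4a_i)$. Here $pL_i=m|S|$, and
$$3k_{i-1}\sqrt p=3mk_{i-1}\sqrt{|S|/a_{i-1}}\le m|S| .$$
This proves (S.10).

For $i=0,\dots,I$, let $P_i$ be the part of $\Gamma_{i*}P_{i-1}$ of degree at most $k_i$. By (S.10),
$$\|\Gamma_{i*}P_{i-1}-P_i\|_\infty\le\sum_{r>d}(Ne^{-m})^r\|P_{i-1}\|_\infty\le N^{-3d}\|P_{i-1}\|_\infty .$$
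Together with (S.9), this gives $\|P_i\|_\infty\le2\|P_{i-1}\|_\infty$. Let $h_i=\chi_{S_*}\circ\Gamma_I\circ\dots\circ\Gamma_{i+1}$, so that $h_{-1}=h$ and $h_I=\chi_{S_*}$. Then
$$|\mathbb E(P_{i-1}h_{i-1})-\mathbb E(P_ih_i)|\le2^iN^{-3d}\|P_{-1}\|_\infty .$$
Finally, $\mathbb E(P_Ih_I)=0$, because $\deg P_I\le d<|S_*|$. Summing over $i$ proves (S.8).

**Step 3: ridge sums.** Let $f$ be as in the proposition, and identify the cube with a torus. Let $\tilde f=K_D*f$, where $K_D$ is the product Fejér kernel of degree $D=N^{2d+4}$ in each variable. This kernel is a symmetric probability density, so $|\tilde f|\le N^d$. Each of its coordinates has mean absolute value at most $C(\log N)/\sqrt D$.

Let $\mu$ be the density of $g$. In each coordinate, $h$ is constant on each half of the interval, so its product with the one-dimensional density has total variation at most $2$ on the circle. A shift by $v$ thus changes $h\mu$ by at most $2\|v\|_1$ in $L^1$. Consequently, for large $N$,
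$$|\mathbb E\{(f-\tilde f)h\}|\le N^d\|h\mu-K_D*(h\mu)\|_{L^1}\le\frac{CN^{d+1}\log N}{\sqrt D}\le\frac1{16}.$$

Split $g=(y,z)$ according to the two input strings of $\Gamma_0$. The Fejér weights only rescale the rows and columns of the matrix in Lemma S.4. Hence $\tilde f$ is a sum of at most $e^{N/\omega(N)}(ND+1)$ products of a function of $y$ and a function of $z$. The logarithm of this number is at most $3mN/\omega(N)$, which is at most $\log R$ by (S.6).

Let $P_{-1}$ be the conditional expectation of $\tilde f$ given the signs of the coordinates. It has rank at most $R$ and entries bounded by $N^d$, and the signs are uniform. By (S.8),
$$|\mathbb E(\tilde fh)|=|\mathbb E(P_{-1}h)|\le2^{I+1}N^{-2d}\le1/16 .$$
Thus $|\mathbb E(fh)|\le1/8$. With (S.7) and the Cauchy–Schwarz inequality,
$$\mathbb E(f-H)^2\ge[\mathbb E\{(H-f)h\}]^2\ge9/16 .\qquad∎$$

## S.4 Proof of Proposition S.2

Here $k$, $N$ and $d$ are as in (S.1), and $\rho_n\le1/N$ for large $n$.

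**Step 1: reduction to finitely many variables.** Let $x^u$ be the pointwise truncation of $x$ to $[-u,u]$, and put $G^u(x)=G_0(x^u)$. On all of $C[0,1]$, this operator is bounded by $M_0$ and has $\alpha$-Hölder constant at most $M_0$.

Write $V=\mathbf 1(\|X\|_{\sup,S_n}\le u)$. Since $V\|X-X^u\|_{\sup}\le\varpi(\rho_n)$, Assumption 3.1(ii), (S.4) and the Cauchy–Schwarz inequality give
$$\mathbb E\big\{V\|G_0(X)-G^u(X)\|_{\sup}^2\big\}\le C\rho_n^{\alpha\beta}.\tag{S.11}$$
Take $g_i$ and $\psi_i$ from Lemma S.7. Let $F(g,\cdot)$ be the linear interpolant of $G^u(\sum_ig_i\psi_i)$ at the points $j/N$, $0\le j\le N$. Interpolation does not increase the supremum norm, so
$$\mathbb E\big\{V\|G_0(X)-F(g(X),\cdot)\|_{\sup}^2\big\}\le C(N^{-2}+\rho_n^{\alpha\beta}+N^{-\alpha\beta})\le Ck^{-4\alpha}.\tag{S.12}$$

**Step 2: truncation of the decomposition.** For fixed $g_1,\dots,g_k$ and $t$, let $\Pi$ retain the terms with $|S|\le d$ in the decomposition (S.3) over the remaining coordinates. This is an orthogonal projection for the Gaussian $L^2$ norm, which we denote by $\|\cdot\|_2$.

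We have $F(g,t)=F_t(\sum_ig_i\psi_i)$, where $F_t$ has $\alpha$-Hölder constant at most $M_0$. For $\eta>0$, the functional
$$x\mapsto\inf_y\{F_t(y)+M_0\eta^{\alpha-1}\|x-y\|_{\sup}\}$$
is within $M_0\eta^\alpha$ of $F_t$ and has Lipschitz constant at most $M_0\eta^{\alpha-1}$. By Lemma S.7, its Lipschitz constant in $(g_i)_{i>k}$ is at most $C\eta^{\alpha-1}k^{-\beta}$. This holds for the Euclidean norm in general, and for $\|\cdot\|_\infty$ in the setting of Theorem 3.2(ii). Apply Lemma S.6 with $y=d+1$, and take $\eta=k^{-\beta}(d+1)^{-\kappa}$. This yields
$$\sup_t\|F(\cdot,t)-\Pi F(\cdot,t)\|_2\le C\{k^{-\beta}(d+1)^{-\kappa}\}^\alpha.\tag{S.13}$$

**Step 3: a bounded trigonometric polynomial.** Extend $F$ to be constant in $t$ on each side of $[0,1]$. Compose each variable with the triangular wave of period $4N$ that equals the identity on $[-N,N]$. The resulting periodic function is bounded by $M_0$ and has $\alpha$-Hölder constant at most $CN$ for the $\ell_1$ norm. For $t\in[0,1]$, it equals $F$ outside a set of Gaussian measure at most $2Ne^{-N^2/2}$.

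Its Fejér mean $T$, of degree $N^C$ in each variable with $C$ large enough, therefore satisfies
$$|T|\le M_0,\qquad\sup_{t\in[0,1]}\|T(\cdot,t)-F(\cdot,t)\|_2\le C/N.\tag{S.14}$$
By (S.3), $\Pi T$ is a signed sum of at most $\sum_{r\le d}\binom Nr2^r\le(2N+1)^d$ conditional expectations of $T$. Each is a trigonometric polynomial in at most $2k+1$ variables, bounded everywhere by $M_0$. It follows from (S.1) that
$$|\Pi T|\le M_0(2N+1)^d\le M_n\quad\text{everywhere}.$$
Moreover, $\Pi T(g(x),t)$ is a sum of at most $N^{Ck}$ terms
$$c\,\cos(\langle\xi,g(x)\rangle+\theta)\cos(\xi't+\theta'),$$
with $|c|\le C$ and frequencies bounded by $N^C$. For $\|x\|_{\sup,S_n}\le u$, all arguments lie in an interval $[-Z,Z]$ with $Z\le N^C$.

**Step 4: conversion to a network.** Let $\varsigma(z)$ be $\sigma(z)-\sigma(z-1)$, $\sigma(z)$ or $\{1+\sigma(z)\}/2$ for the ReLU, logistic or tanh activation, respectively. In each case $|\varsigma(z)-\mathbf 1(z>0)|\le Ce^{-|z|}$. With $z_j=-Z+j\epsilon$, the function
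$$\cos z_0+\sum_{j=1}^{\lceil2Z/\epsilon\rceil}(\cos z_j-\cos z_{j-1})\,\varsigma\{(z-z_j)/\epsilon\}$$
is therefore within $C\epsilon$ of $\cos z$ on $[-Z,Z]$. Constants are represented by multiples of $\sigma(1)$.

Substitute this function for both cosines in every term, with $\epsilon=N^{-C'k}$ and $C'$ large. The result is a shallow SNO within $1/N$ of $\Pi T(g(x),t)$ for $\|x\|_{\sup,S_n}\le u$. Each neuron uses at most $N$ input values. The widths and weights are at most
$$N^{Ck}\le\exp\{C\log n/(\log\log n)^2\}\le A_n .$$
Divide by $1+1/N$ and multiply by the truncation indicator. Since $M_n\ge1$, this gives an operator $G^*\in\mathcal G_{n,u}(M_n)$. The division changes the approximation by at most $C/N$ in root mean square, because $\|\Pi T\|_2\le M_0$. The proposition now follows from (S.12)–(S.14) and $d\le k$. ∎

## S.5 Proof of Proposition S.3

This is a standard least-squares argument; compare Lemma 4 of Schmidt-Hieber (2020).

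Every $G\in\mathcal G_{n,u}(M_n)$ is bounded by $K=CA_n^6=n^{o(1)}$ and is $K$-Lipschitz in $t$. We may assume $K\ge M_0$. There are at most $(J_n+1)^{A_n^3}$ sparsity patterns. Each has at most $CA_n^3$ parameters, on which $G(x)(t)$ depends with Lipschitz constant at most $A_n^C$, uniformly in $x$ and $t$. The class therefore has a uniform $1/n$-net $\mathcal N$ with $\log|\mathcal N|\le CA_n^3\sqrt n$.

With $V$ and $G^u$ as in Section S.4, put
$$\Delta_G=G(X)-VG^u(X),\qquad \Xi=G_{0,n,u}(X)-VG^u(X),\qquad Z=V\{\varepsilon(t_\ell)+e_\ell\}_{\ell\le L}.$$
Let $Q(G)=\mathbb E\|\Delta_G\|_L^2$ and $f_G=\|\Delta_G\|_L^2-2\langle Z,\Delta_G\rangle_L$. Given $X$, the inner product is centred Gaussian with variance at most $\sigma_0^2\|\Delta_G\|_L^2$. Also $\|\Delta_G\|_L\le2K$. For $\eta=\{4(\sigma_0^2+K^2)\}^{-1}$, we obtain
$$\mathbb Ee^{-\eta f_G}\le\mathbb Ee^{-\eta\|\Delta_G\|_L^2/2}\le1-\eta Q(G)/4\le e^{-\eta Q(G)/4}.$$
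Let $\mathbb P_n$ denote the sample average. Independence and Jensen's inequality over the net, followed by passage to the whole class, give
$$\mathbb E\sup_G\{Q(G)/4-\mathbb P_nf_G\}\le\frac{\log|\mathcal N|}{\eta n}+\frac{CK}n\le n^{-1/2+o(1)} .$$

After division by $n$, the least-squares criterion equals $\mathbb P_n(f_G-2\langle\Xi,\Delta_G\rangle_L)$ plus a term that does not depend on $G$. Hence $\mathbb P_nf_{\widehat G_n}\le\mathbb P_nf_G+4K\,\mathbb P_n\|\Xi\|_L$. Taking expectations and using (S.11),
$$\mathbb EQ(\widehat G_n)\le4Q(G)+CK\rho_n^{\alpha\beta/2}+n^{-1/2+o(1)},\qquad Q(G)\le2\mathcal E(G)+C\rho_n^{\alpha\beta}.$$
Finally, $\|f\|_{\mathbb L^2}^2\le2\|f\|_L^2+2\gamma_n^2\|f'\|_\infty^2$ for absolutely continuous $f$, so
$$\mathcal R_n\le4\,\mathbb EQ(\widehat G_n)+C\rho_n^{\alpha\beta}+C\gamma_n^2(K^2+C_0^2).$$
By Assumption 3.2, every remainder is bounded by a negative power of $n$. ∎
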